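\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{rk}{Remark}[section]
\newtheorem{exa}{Example}[section]
\theoremstyle{plain}
\newtheorem{lm}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\res}{\operatorname{res}}

\begin{document}
\title[Existence of convergent algorithms in Banach spaces]
{Existence of convergent algorithms for equilibrium problems with
relatively and generalized nonexpansive mappings in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $E$ be a separable, infinite-dimensional, uniformly convex and
uniformly smooth Banach space with normalized duality mapping $J$. We
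seek a solution of a pseudomonotone $\phi$-Lipschitz-type equilibrium
problem which is fixed by a relatively nonexpansive mapping and by a
closed generalized nonexpansive mapping. We ask in which spaces some
deterministic method, knowing the two mappings only through
evaluations, can succeed. A method converging to the $\phi$-nearest
solution, whenever that is unique, exists if and only if $J$ is weakly
sequentially continuous. A method with a residual rate, uniform over
problems having a solution in the unit ball, exists if and only if the
parallelogram law holds asymptotically along weakly null sequences. One
extragradient algorithm, with nonconvex subproblems, serves in both
cases. A method converging to some solution exists in $E\oplus_2E$ if
and only if $J$ is piecewise weakly continuous, and then $E$ embeds in
an $\ell_2$-sum of finite-dimensional spaces. If $E$ contains $\ell_p$
isometrically for some $p\ne2$, no such method exists in $E$ itself.
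\end{abstract}
\maketitle

\section{Introduction}
Let $C$ be a nonempty closed convex subset of a real Banach space $E$
and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The
equilibrium problem of Blum and Oettli \cite{BO} asks for a point of
\[
E(f)=\{x\in C:\ f(x,y)\ge0\ \text{ for all }y\in C\}.
\]
Tran, Muu and Nguyen \cite{TMN} adapted the extragradient method of
Korpelevich \cite{Kor} to this problem. In Hilbert spaces, Vuong,
Strodiot and Nguyen \cite{VSN} obtained strong convergence to the
nearest point of $E(f)$ that is fixed by a given mapping.

In Banach spaces the squared distance is usually replaced by
\[
\phi(x,y)=\|x\|^2-2\ip{x}{Jy}+\|y\|^2 .
\]
Since $\phi$ is not symmetric, two theories have developed. The first
uses relatively nonexpansive mappings and generalized projections, and
its solution sets are convex \cite{Alb,MT,TZ}. The second uses
generalized nonexpansive mappings and sunny generalized nonexpansive
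retractions, and its solution sets have convex images under $J$
\cite{IT,KT}; see \cite{NOUU,Uba} for recent schemes. Each theory has
strongly convergent hybrid algorithms, and in Hilbert spaces they
coincide.

Jouymandi and Moradlou \cite{JM} proposed to use the two together. They
introduced the $\phi$-Lipschitz-type condition and followed each
extragradient step by a sunny generalized nonexpansive retraction onto
a set $C_n\cap D_n$. Here $C_n$ is defined by an inequality affine in
$x$, and $D_n$ by an inequality affine in $Jx$. Nothing guarantees that
such an intersection is convex in either variable. This raises the
question whether any algorithm can handle constraints of both kinds,
that is, solve the problem
\begin{equation}\label{P}
\text{find } x\in\Omega:=E(f)\cap F(S)\cap F(T),
\end{equation}
where $S$ is relatively nonexpansive, $T$ is generalized nonexpansive
and closed, and $F$ denotes the set of fixed points.

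In this paper we study \eqref{P} in separable, infinite-dimensional,
uniformly convex and uniformly smooth spaces, with $f$ satisfying the
conditions of \cite{JM}. We allow every deterministic method that knows
$S$ and $T$ through evaluations. We prove the following.
\begin{enumerate}
\item Convergence to the $\phi$-nearest solution, whenever it is
unique, is possible exactly when $J$ is weakly sequentially continuous
(Theorem \ref{T1}).
\item A residual rate, uniform over problems with a solution in the
unit ball, is possible exactly when the asymptotic parallelogram law
\eqref{AP} holds (Theorem \ref{T2}).
\item Convergence to some solution is possible in $E\oplus_2E$ exactly
when the graph of $J$ is weakly $\sigma$-compact (Theorem \ref{T3}).
This fails in $\ell_p$ and $L^p$, $p\neq2$, under every equivalent
uniformly convex and uniformly smooth norm (Corollary \ref{C1}).
\item If $E$ contains $\ell_p$ isometrically, $p\ne2$, then even weak
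convergence to some solution is impossible in $E$ itself. One known
inequality affine in $Jx$ is enough to cause this (Theorem \ref{T4}).
\end{enumerate}
Weak sequential continuity of $J$ is a familiar sufficient condition in
convergence theorems; see \cite{Op,TZ}. For \eqref{P}, the first result
shows that no change of algorithm removes it. We know of no earlier
necessity results for \eqref{P}.

Our algorithms solve nonconvex subproblems. They show that evaluations
carry enough information, and we make no claim about running time. We
do not know whether the condition in (3) is always necessary for
solvability in $E$ itself.

Algorithm 1 adapts the shrinking projection method \cite{TTK,BCW}, and
Algorithm 2 uses selection in the limit, as in computable analysis
\cite{BBP}. The negative results draw on resisting oracles \cite{NY},
on Gold's way of forcing infinitely many changes of mind \cite{Gold},
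and on the kernel argument in Hurewicz's theorem \cite{Kec}. From
\cite{JM} we use only the estimate for one extragradient step.

\section{Preliminaries}
Throughout, $E$ is a separable, infinite-dimensional, uniformly convex
and uniformly smooth real Banach space. The normalized duality mapping
$J:E\to E^*$ is the derivative of $\frac12\|\cdot\|^2$. It is a
homogeneous bijection, $J^{-1}$ is the duality mapping of $E^*$, and
both are uniformly continuous on bounded sets. The function $\phi_*$ of
$E^*$ satisfies $\phi_*(Jy,Jx)=\phi(x,y)$. If $x_n\rightharpoonup x$
and $\limsup\|x_n\|\le\|x\|$, then $x_n\to x$. We write $B(x,r)$ for a
closed ball.

\begin{lm}[\cite{KaT}]\label{L1}
If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then
$x_n-y_n\to0$.
\end{lm}

\begin{lm}[\cite{Alb,KaT}]\label{L2}
Let $A\subseteq E$ be nonempty, closed and convex. The function
$\phi(\cdot,x)$ has a unique minimizer $\Pi_Ax$ on $A$, which depends
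continuously on $x$. It is the only $z\in A$ with $\ip{y-z}{Jx-Jz}\le0$
for all $y\in A$. Moreover,
$\phi(y,\Pi_Ax)+\phi(\Pi_Ax,x)\le\phi(y,x)$ for $y\in A$.
\end{lm}

Let $S,T:E\to E$ have fixed points. We call $S$ \emph{relatively
nonexpansive} if $\phi(p,Sx)\le\phi(p,x)$ for $p\in F(S)$, and if
$x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x\in F(S)$. We call
$T$ \emph{generalized nonexpansive} if $\phi(Tx,p)\le\phi(x,p)$ for
$p\in F(T)$, with the arguments ordered as in \cite{IT}. It is
\emph{closed} if its graph is norm closed. If $S^*$ is relatively
nonexpansive on $E^*$, then $J^{-1}S^*J$ is generalized nonexpansive.
In particular, for nonempty closed convex $B\subseteq E^*$, the mapping
$J^{-1}\Pi_BJ$ is the sunny generalized nonexpansive retraction onto
$J^{-1}B$ \cite{KT}.

The bifunction satisfies the conditions of \cite{JM}:
\begin{enumerate}
\item[(A1)] $f(x,x)=0$;
\item[(A2)] $f(x,y)\ge0$ implies $f(y,x)\le0$;
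\item[(A3)] $f$ is jointly weakly sequentially continuous;
\item[(A4)] $f(x,\cdot)$ is convex, lower semicontinuous and
subdifferentiable;
\item[(A5)] $f(x,y)+f(y,z)\ge f(x,z)-c_1\phi(y,x)-c_2\phi(z,y)$, where
$c_1,c_2>0$.
\end{enumerate}

\begin{df}
A \emph{problem} consists of such $C$ and $f$, a relatively
nonexpansive $S$ and a closed generalized nonexpansive $T$, with
$\Omega\neq\emptyset$. It is a \emph{fixed point problem} if $C=E$,
$f=0$, and $S,T$ are continuous. Given $u\in E$, a \emph{nearest
solution} is a minimizer of $\phi(\cdot,u)$ on $\Omega$.
\end{df}

\begin{df}
A \emph{method} chooses, in round $n=0,1,\dots$, a query $q_n\in E$ and
an output $x_n\in E$ as functions of the answers $(Sq_i,Tq_i)$, $i<n$.
These functions are arbitrary and may depend on $E,C,f,c_1,c_2$ and
$u$. They need not be measurable.
\end{df}

For $A\subseteq E$ and $B\subseteq E^*$ put
$\Omega(A,B)=\{x\in A:Jx\in B\}$. We now construct mappings that reveal
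their fixed point sets slowly. Let
\[
H_j=\{x\in E:\ip{x}{g_j}\le d_j\},\qquad j\ge1,
\]
list the half-spaces with $d_j$ rational and $g_j$ in a countable dense
subset of the unit sphere of $E^*$, each repeated infinitely often. Let
$(H_j^*)$ be such a list in $E^*$. A \emph{code} is a pair
$\omega=(N,N^*)$ of sets of positive integers. It defines
$A_\omega=\bigcap_{j\in N}H_j$ and $B_\omega=\bigcap_{j\in N^*}H_j^*$.
Put $v_j=0$ for $j\notin N$, and
\begin{gather*}
v_j(x)=2^{-j}\min\{1,(\ip{x}{g_j}-d_j)_+\}\quad(j\in N),\\
m=\max_jv_j,\qquad w_j=(2v_j-m)_+\le2^{-j},\\
S_\omega x=J^{-1}\Big(Jx+\sum_jw_j(x)\,(J\Pi_{H_j}x-Jx)\Big).
\end{gather*}
Define $S^*_\omega$ on $E^*$ from $N^*$ in the same way, and let
$T_\omega=J^{-1}S_\omega^*J$.

\begin{lm}\label{L3}
\begin{enumerate}
\item[(i)] If $\Omega(A_\omega,B_\omega)\ne\emptyset$, then
$(S_\omega,T_\omega)$ is a fixed point problem with
$F(S_\omega)=A_\omega$ and $F(T_\omega)=J^{-1}B_\omega$.
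\item[(ii)] If $q\notin A_\omega$, there is $l$ such that
$S_{\omega'}q=S_\omega q$ whenever $\omega'$ agrees with $\omega$ on
$\{1,\dots,l\}$. The same holds for $T_\omega q$ if
$Jq\notin B_\omega$.
\end{enumerate}
\end{lm}
\begin{proof}
By duality it suffices to treat $S_\omega$. It fixes every
$p\in A_\omega$. Convexity of $\xi\mapsto\phi(p,J^{-1}\xi)$ and Lemma
\ref{L2} give
\begin{equation}\label{e1}
\phi(p,S_\omega x)\le\phi(p,x)-\sum_jw_j(x)\,\phi(\Pi_{H_j}x,x).
\end{equation}
Let $x_n\rightharpoonup x$ and $x_n-S_\omega x_n\to0$. The sum in
\eqref{e1}, evaluated at $x_n$, tends to zero. An index $j$ attaining
$m(x_n)$ has $w_j(x_n)=m(x_n)$ and $\|\Pi_{H_j}x_n-x_n\|\ge m(x_n)$. So
Lemma \ref{L1} forces $m(x_n)\to0$. Each $v_j$ is weakly continuous,
hence $x\in A_\omega$. Thus $F(S_\omega)=A_\omega$ and $S_\omega$ is
relatively nonexpansive. Since $\phi(p,\Pi_{H_j}x)\le\phi(p,x)$ for
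$j\in N$, the series defining $S_\omega$ converges uniformly on bounded
sets, and $S_\omega$ is continuous.

For (ii), take $l$ with $2^{-l}\le m(q)/2$. Indices above $l$ do not
affect $m(q)$ and have $w_j(q)=0$.
\end{proof}

\begin{lm}\label{L4}
Fix $u$ and a method, and run it on the pairs $(S_\omega,T_\omega)$.
\begin{enumerate}
\item[(i)] The set $Q$ of all queries made, over all codes, is
countable.
\item[(ii)] Given $\omega$ and $n$, the following holds for all large
$l$. If $\omega'$ agrees with $\omega$ on $\{1,\dots,l\}$,
$Q\cap A_\omega\subseteq A_{\omega'}$ and
$JQ\cap B_\omega\subseteq B_{\omega'}$, then the outputs
$x_0,\dots,x_n$ for $\omega$ and $\omega'$ coincide.
\end{enumerate}
\end{lm}
\begin{proof}
By Lemma \ref{L3}(ii), $S_\omega q$ is either $q$ or the value given by
a finite code, and likewise for $T_\omega q$. Each query therefore has
countably many possible answers, which gives (i). For (ii), apply Lemma
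\ref{L3}(ii) to the first $n$ queries for $\omega$ and use induction on
the round.
\end{proof}

Let $A\subseteq E$ and $B\subseteq E^*$ be nonempty, bounded, closed
and convex. Put $N(A)=\{j:\sup_Ag_j<d_j\}$ and define $N(B)$ similarly.
A code \emph{fits} $(A,B)$ if $N\subseteq N(A)$ and
$N^*\subseteq N(B)$. Suppose that such a code uses only indices at most
$l$. Its \emph{completion above $l$} is obtained by adding all elements
of $N(A)$ and $N(B)$ greater than $l$. By separation, the completion
$\omega$ has $A_\omega=A$ and $B_\omega=B$.

\section{An Extragradient Algorithm}
In this section we decide when a nearest solution can be found. Fix
$0<\lambda<\min\{\frac1{2c_1},\frac1{2c_2}\}$. For $q\in E$ put
$\bar q=\Pi_Cq$ and
\begin{equation}\label{e2}
\begin{aligned}
y(q)&=\arg\min_{v\in C}\{\lambda f(\bar q,v)+\tfrac12\phi(v,\bar q)\},\\
Gq&=\arg\min_{v\in C}\{\lambda f(y(q),v)+\tfrac12\phi(v,\bar q)\}.
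\end{aligned}
\end{equation}
Let $\psi_q(x)$ be the largest of the three numbers
\begin{equation}\label{e3}
\phi(x,Gq)-\phi(x,q),\qquad\phi(x,Sq)-\phi(x,q),\qquad
\phi(Tq,x)-\phi(q,x).
\end{equation}
The first two are affine in $x$ and the third is affine in $Jx$.

\medskip\noindent{\bf Algorithm 1}
\begin{description}
\item[Step 0] Let $u\in E$ and set $n=0$.
\item[Step 1] Put
$C_n=\{x\in E:\psi_{x_i}(x)\le2^{-n}\text{ for all }i<n\}$.
\item[Step 2] Choose $x_n\in C_n$ with
$\phi(x_n,u)\le\inf_{x\in C_n}\phi(x,u)+2^{-n}$.
\item[Step 3] Compute $Gx_n$, $Sx_n$ and $Tx_n$. Increase $n$ by one
and return to Step 1.
\end{description}

The next lemma shows in particular that $C_n\supseteq\Omega$.

\begin{lm}\label{L5}
We have $\psi_q\le0$ on $\Omega$ for all $q$. If $q_k\to x$ and
$\psi_{q_k}(x)\le0$, then $Gq_k$, $Sq_k$ and $Tq_k$ tend to $x$, and
$x\in\Omega$.
\end{lm}
\begin{proof}
Write $y=y(q)$ and $z=Gq$. Optimality in \eqref{e2} gives, for
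$v\in C$,
\begin{equation}\label{e4}
\begin{aligned}
\ip{v-y}{J\bar q-Jy}&\le\lambda(f(\bar q,v)-f(\bar q,y)),\\
\ip{v-z}{J\bar q-Jz}&\le\lambda(f(y,v)-f(y,z)).
\end{aligned}
\end{equation}
As in \cite[Lemma 3.1]{JM}, take $v=z$ in the first line and
$v=p\in E(f)$ in the second, and add. Use (A2), (A5), Lemma \ref{L2}
and the identity $2\ip{v-y}{Jx-Jy}=\phi(v,y)+\phi(y,x)-\phi(v,x)$. The
result is
\begin{equation}\label{e5}
\phi(p,Gq)\le\phi(p,q)-\phi(\bar q,q)-(1-2\lambda c_1)\phi(y(q),\bar q).
\end{equation}
With the definitions of $S$ and $T$, this proves the first assertion.

Under the second hypothesis, $\phi(x,Gq_k)$, $\phi(x,Sq_k)$ and
$\phi(Tq_k,x)$ tend to zero. Lemma \ref{L1} gives the three limits, so
$x\in F(S)\cap F(T)$. By \eqref{e5} and Lemma \ref{L1},
$\bar q_k\to x$ and $y(q_k)\to x$. Thus $x\in C$, and the first line of
\eqref{e4} yields $f(x,v)\ge0$.
\end{proof}

\begin{thm}\label{T1}
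The following are equivalent.
\begin{enumerate}
\item[(i)] $J$ is weakly sequentially continuous.
\item[(ii)] For every $u$ and every problem with a unique nearest
solution, Algorithm 1 converges strongly to that solution.
\item[(iii)] For every $u$ there is a method which, on every fixed
point problem with a unique nearest solution, converges weakly to that
solution.
\end{enumerate}
Under (i), each problem has a unique nearest solution for all $u$ in a
dense $G_\delta$ subset of $E$.
\end{thm}
\begin{proof}
(i)$\Rightarrow$(ii). Since
$\phi(x_n,u)\le\inf_\Omega\phi(\cdot,u)+2^{-n}$, the iterates are
bounded. Let $x_{n_k}\rightharpoonup x$. By (i), every $\psi_q$ is
weakly sequentially continuous, so $\psi_{x_i}(x)\le0$ for all $i$.
Hence $x\in C_n$ and $\phi(x_n,u)\le\phi(x,u)+2^{-n}$ for all $n$. This
gives $\limsup\|x_{n_k}\|\le\|x\|$, so $x_{n_k}\to x$. By Lemma
\ref{L5}, $x\in\Omega$, and $x$ is a nearest solution. This proves
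(ii), and also that nearest solutions exist.

The function $\xi\mapsto\sup_{x\in\Omega}(2\ip{x}{\xi}-\|x\|^2)$ is
convex and continuous on $E^*$. If $x$ is a nearest solution, then $2x$
is a subgradient at $Ju$. Mazur's theorem on generic G\^ateaux
differentiability now gives the last assertion.

The implication (ii)$\Rightarrow$(iii) is clear. We prove
(iii)$\Rightarrow$(i) by contradiction. Suppose that
$a_k\rightharpoonup a$ and $Ja_k\rightharpoonup b\ne Ja$.

\emph{The limit problem.} Choose $y_0$ with $Jy_0$ outside the line
through $b$ and $Ja$. The set $\Omega([a,y_0],[b,Jy_0])$ is compact,
contains $y_0$ and omits $a$. Let $y$ be its point closest to $a$, and
put $A_0=[a,y]$ and $B_0=[b,Jy]$. Then
\[
\Omega(A_0,B_0)=\{y\}.
\]
Choose $g\in E^*$ with $\ip{y-a}{g}=4$ and $R>\sup_k\|a_k\|$. Let
$Ju=-R^2g/2$, so that
\begin{equation}\label{e6}
\phi(x,u)=\|x\|^2+R^2\ip{x}{g}+\|u\|^2 .
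\end{equation}
Take the method in (iii) for this $u$, and its countable set $Q$.

\emph{The competing problems.} By Baire's theorem, we may perturb the
$a_k$ by a small norm null sequence so that
\[
a_k\notin\spn\{a,y,q\},\qquad Ja_k\notin\spn\{b,Jy,Jq\}\qquad(q\in Q).
\]
The weak limits do not change. After discarding finitely many terms we
also have $\|a_k\|\le R$ and $\ip{a_k-a}{g}\le1$ for $k\ge1$. Put
\[
\Delta_k=\conv\{a,y,a_k\},\qquad\Delta_k^*=\conv\{b,Jy,Ja_k\}.
\]
Then
\begin{equation}\label{e7}
Q\cap\Delta_k\subseteq A_0,\qquad JQ\cap\Delta_k^*\subseteq B_0 .
\end{equation}
The compact set $\Omega(\Delta_k,\Delta_k^*)$ contains $a_k$. For $x$
in this set, let $\alpha(x)$ be the coefficient of $a_k$ in $x$, and
let $\beta(x)$ be that of $Ja_k$ in $Jx$. Among the minimizers of
$\phi(\cdot,u)$ on this set, choose $p_k$ with $\alpha+\beta$ least. By
\eqref{e6},
\[
\ip{p_k-a}{g}\le\ip{a_k-a}{g}+1\le2 .
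\]
Hence $p_k\ne y$, and so $\alpha(p_k)+\beta(p_k)>0$. Put
\[
A_k=\conv\{a,y,p_k\},\qquad B_k=\conv\{b,Jy,Jp_k\}.
\]
Every point of $\Omega(A_k,B_k)$ other than $p_k$ has a smaller value
of $\alpha+\beta$. Thus $p_k$ is the unique nearest solution for
$(A_k,B_k)$.

\emph{The alternation.} Start with the empty code $\omega_0$ and
$l_0=0$. At stage $r\ge1$ we have a code $\omega_{r-1}$ which fits
$(A_0,B_0)$ and uses only indices at most $l_{r-1}$. If $r$ is even,
put $k=0$. If $r$ is odd, choose $k\geq1$ such that $\omega_{r-1}$ fits
$(\Delta_k,\Delta_k^*)$, and hence $(A_k,B_k)$. This is possible
because $(a_k,Ja_k)\rightharpoonup(a,b)$ and only finitely many strict
inequalities are involved.

Let $\omega_r'$ be the completion of $\omega_{r-1}$ above $l_{r-1}$ for
$(A_k,B_k)$. On this code the method converges weakly to $p_k$ for odd
$r$, and to $y$ for even $r$. So there is $n_r\ge r$ with
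\begin{equation}\label{e8}
\ip{x_{n_r}-a}{g}<\tfrac52\quad(r\text{ odd}),\qquad
\ip{x_{n_r}-a}{g}>\tfrac72\quad(r\text{ even}).
\end{equation}
Choose $l_r>l_{r-1}$ as in Lemma \ref{L4}(ii) for $\omega'_r$ and
$n_r$. For even $r$, take it so large that the first $r$ half-spaces of
both lists are repeated with indices in $(l_{r-1},l_r]$. Let $\omega_r$
be the restriction of $\omega'_r$ to $\{1,\dots,l_r\}$. It fits
$(A_0,B_0)$, since $A_0\subseteq A_k$ and $B_0\subseteq B_k$.

The union $\omega$ of the codes $\omega_r$ has $A_\omega=A_0$ and
$B_\omega=B_0$. It therefore defines a fixed point problem with the
single solution $y$. By \eqref{e7} and Lemma \ref{L4}(ii), the outputs
for $\omega$ satisfy \eqref{e8} for all $r$. They do not converge
weakly, a contradiction.
\end{proof}

\begin{rk}
If $T$ is the identity, then $\psi_q$ is convex and weakly continuous.
The proof of (i)$\Rightarrow$(ii) then gives $x_n\to\Pi_\Omega u$ with
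no condition on $J$. The obstruction comes from having constraints of
both kinds.
\end{rk}

\section{Rate of Convergence}
Define $\res(x)=\|x-Gx\|+\|x-Sx\|+\|x-Tx\|$, and fix $u$. A method has
a \emph{uniform rate} if there are numbers $\varepsilon_n\to0$ such
that $\min_{i\le n}\res(x_i)\le\varepsilon_n$ for every problem with a
solution in the unit ball. The relevant condition on $E$ is the
\emph{asymptotic parallelogram law}:
\begin{equation}\label{AP}
\begin{gathered}
\|x_n+y_n\|^2+\|x_n-y_n\|^2-2\|x_n\|^2-2\|y_n\|^2\to0\\
\text{whenever $(x_n)$ is bounded and $y_n\rightharpoonup0$.}
\end{gathered}
\end{equation}

Let $\hat E$ be the ultrapower of $E$ along a free ultrafilter
$\mathcal U$ on $\mathbb N$. We use the following standard facts
\cite{Hei}. The space $\hat E$ is uniformly convex and uniformly
smooth, and its dual is the ultrapower of $E^*$. Its duality mapping
$\hat J$ thus acts by $(x_k)\mapsto(Jx_k)$. Every separable space
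finitely representable in $E$ embeds isometrically in $\hat E$.

\begin{lm}\label{L6}
The law \eqref{AP} holds if and only if $\hat J$ is weakly sequentially
continuous.
\end{lm}
\begin{proof}
Assume \eqref{AP}. Let $H\subseteq\hat E$ consist of the classes with
weak limit zero along $\mathcal U$, so that $\hat E=E+H$. Bounded
subsets of $E$ are weakly metrizable, so \eqref{AP} gives the
parallelogram law for every pair in $\hat E\times H$. In particular $H$
is a Hilbert space. For $x\in E$ and $\hat y\in H$, the continuous
function $t\mapsto\|x+t\hat y\|^2-t^2\|\hat y\|^2$ is midpoint affine.
Its derivative at zero is $2\ip{\hat y}{Jx}=0$, so it is constant.
Hence $\hat E=E\oplus_2H$, and $\hat J$ is the direct sum of $J$ and a
linear map. In particular
$\lim_{\mathcal U}\ip{e}{J(x+y_k)}=\ip{e}{Jx}$ for all $e\in E$ and all
weakly null $(y_k)$. Applying this to subsequences shows that $J$ is
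weakly sequentially continuous. Therefore so is $\hat J$.

Conversely, let $\hat J$ be weakly sequentially continuous. If
$y_n\rightharpoonup0$ in $\hat E$, then
\begin{equation}\label{e9}
\|x+y_n\|^2-\|y_n\|^2=2\int_0^1\ip{x}{\hat J(tx+y_n)}\,dt\to\|x\|^2 .
\end{equation}
This is property $(m_2)$ of \cite{KW}, and it passes to $E$. Suppose
that the expression in \eqref{AP} has a nonzero limit for some $(x_n)$
and $(y_n)$. Passing to a subsequence and using \eqref{e9}, we may
subtract the weak limit of $(x_n)$ and assume $x_n\rightharpoonup0$. We
may also assume that $\nu(s,t)=\lim\|sx_n+ty_n\|$ exists. This seminorm
on $\mathbb R^2$ violates the parallelogram law at the unit vectors
$e_1,e_2$, so it is a norm. Put $X=(\mathbb R^2,\nu)$.

Repeated use of \eqref{e9} shows that finite $\ell_2$-sums of copies of
$X$ are finitely representable in $E$. Hence $L^2([0,1];X)$ embeds
isometrically in $\hat E$. Apply \eqref{e9} to the constant function
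$e_1$ and the weakly null sequence $r_ne_2$, where $r_n$ are the
Rademacher functions (compare \cite{Op}). We get
\[
\tfrac12\big(\nu(1,1)^2+\nu(1,-1)^2\big)-\nu(0,1)^2=\nu(1,0)^2,
\]
a contradiction.
\end{proof}

\begin{thm}\label{T2}
If \eqref{AP} holds, then Algorithm 1 has a uniform rate. If \eqref{AP}
fails, there is $\eta>0$ with the following property. For every method
and every $n$, some fixed point problem with a solution in the unit
ball has $\min_{i\le n}\res(x_i)\ge\eta$. In this problem $S$ is a
generalized projection and $T$ is a sunny generalized nonexpansive
retraction.
\end{thm}
\begin{proof}
Assume \eqref{AP}, and suppose that Algorithm 1 has no uniform rate.
Then there are $\varepsilon>0$ and, for each $k$, a problem with a
solution in the unit ball and a run $(x_{n,k})_n$ whose residuals
exceed $\varepsilon$ for $n\le k$. The points $x_{n,k}$ and their
images under the three mappings are uniformly bounded. Let $\hat x_n$
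be the class of $(x_{n,k})_k$. Define $\hat\psi_n$ on $\hat E$ by
\eqref{e3}, using $\hat x_n$ and the classes of the three images.

By Lemma \ref{L6}, each $\hat\psi_i$ is weakly sequentially continuous.
Also $\hat\psi_i(\hat x_n)\le2^{-n}$ for $i<n$. So the weak limit
$\hat x$ of a subsequence of $(\hat x_n)$ satisfies
$\hat\psi_i(\hat x)\le0$ for all $i$. For fixed $n$, the $k$th term of
a representative of $\hat x$ therefore lies in the set $C_n$ of the
$k$th run, for $\mathcal U$-almost all $k$. Hence
$\phi(\hat x_n,u)\le\phi(\hat x,u)+2^{-n}$, and the subsequence
converges strongly. As in Lemma \ref{L5}, the classes of the three
images also tend to $\hat x$ along it. This contradicts the lower bound
$\varepsilon$.

Now suppose that \eqref{AP} fails. By Lemma \ref{L6} there are
$\hat a_i$ in the unit ball of $\hat E$ with
$\hat a_i\rightharpoonup\hat a$ and
$\hat J\hat a_i\rightharpoonup\hat b\ne\hat J\hat a$. Take
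representatives $(a_{i,k})_k$, $(a_k)$ and $(b_k)$ in the unit balls,
and put $4\eta=\|\hat a-\hat J^{-1}\hat b\|$. By uniform continuity of
$J^{-1}$ there is $\delta>0$ such that the balls $A_k=B(a_k,\delta)$
and $B_k=B(b_k,\delta)$ satisfy
\[
\operatorname{dist}(A_k,J^{-1}B_k)\ge\eta
\]
for $\mathcal U$-almost all $k$. Run the method up to round $n$ on
$S_k=\Pi_{A_k}$ and $T_k=J^{-1}\Pi_{B_k}J$. For these $k$, every
residual is at least $\eta$.

For each of the $2n+2$ queries and outputs $q$, let $g$ and $e$ be the
normalizations of $Jq-JS_kq$ and $q-T_kq$, with zero left unchanged.
As $k$ varies they define finitely many elements of $\hat E^*$ and
$\hat E$. By weak convergence we can choose $i$, and then $k$ as above,
such that all these vectors satisfy
\[
\ip{a_{i,k}-a_k}{g}<\delta,\qquad\ip{e}{Ja_{i,k}-b_k}<\delta .
\]
Put $A=\conv(A_k\cup\{a_{i,k}\})$ and $B=\conv(B_k\cup\{Ja_{i,k}\})$.
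If $g\ne0$, then $S_kq$ maximizes $g$ on $A_k$, so
$\ip{S_kq}{g}=\ip{a_k}{g}+\delta>\ip{a_{i,k}}{g}$. Lemma \ref{L2} gives
$\Pi_Aq=S_kq$, and this also holds if $g=0$. In the same way
$J^{-1}\Pi_BJq=T_kq$. Thus $(\Pi_A,J^{-1}\Pi_BJ)$ produces the same
outputs and residuals, and it has the solution $a_{i,k}$.
\end{proof}

\section{A Selection Algorithm}
We now ask only for convergence to some solution. Following the
terminology of \cite{JR}, we call $J$ \emph{piecewise weakly
continuous} if $E=\bigcup_{i\geq0}K_i$, where each $K_i$ is weakly
compact and $J$ is weak-to-weak continuous on $K_i$. Equivalently, the
graph $\Gamma\subseteq E\times E^*$ of $J$ is a countable union of
weakly compact sets. Given such sets $K_i$, we use the following
algorithm.

\medskip\noindent{\bf Algorithm 2}
\begin{description}
\item[Step 0] Fix a dense sequence $(q_i)_{i\geq0}$ in $E$ and set
$n=0$.
\item[Step 1] Put
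$\Omega_n=\{x\in E:\psi_{q_i}(x)\le0\text{ for all }i<n\}$.
\item[Step 2] Let $W_0$ be the first nonempty set among
$\Omega_n\cap K_i$, $i\ge0$.
\item[Step 3] For $j=1,\dots,n$, let $W_j$ be the first nonempty set
among $W_{j-1}\cap B(q_i,2^{-j})$, $i\ge0$.
\item[Step 4] Choose $x_n\in W_n$. Increase $n$ by one and return to
Step 1.
\end{description}

For the converse we need a pair of segments with exactly two solutions.

\begin{lm}\label{L7}
If $J$ is not linear, there are linearly independent $p,p'\in E$ with
$\Omega([p,p'],[Jp,Jp'])=\{p,p'\}$.
\end{lm}
\begin{proof}
Suppose that $J[x,y]\subseteq[Jx,Jy]$ for all $x,y$. If $x,y$ are
independent, so are $Jx,Jy$. The point $x+y$ lies on $[2x,2y]$ and on
$[3x,\frac32y]$. Hence $J(x+y)=\alpha Jx+\beta Jy$ with
$\alpha+\beta=2$ and $\alpha+2\beta=3$. So $\alpha=\beta=1$ and $J$ is
linear, contrary to the hypothesis.

Thus some segment $[x,y]$ has points whose images lie outside
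$[Jx,Jy]$. Let $(p,p')$ be a maximal open subsegment of such points.
Then $[Jp,Jp']\subseteq[Jx,Jy]$, which gives the stated equality. The
points $p,p'$ are independent because $J$ is linear on lines through
the origin.
\end{proof}

\begin{thm}\label{T3}
The following are equivalent.
\begin{enumerate}
\item[(i)] $J$ is piecewise weakly continuous.
\item[(ii)] In $E$, and in every finite $\ell_2$-sum of copies of $E$,
some method converges strongly to a solution on every problem.
\item[(iii)] In $E\oplus_2E$, some method converges weakly to a
solution on every fixed point problem.
\end{enumerate}
\end{thm}
\begin{proof}
(i)$\Rightarrow$(ii). The duality mapping of an $\ell_2$-sum acts
coordinatewise, so (i) passes to finite sums and it suffices to treat
$E$. By Lemma \ref{L5}, the closed sets $\Omega_n$ decrease to
$\Omega$. Each $\Omega_n\cap K_i$ is weakly compact. So a weakly closed
subset of $K_i$ that misses $\Omega$ misses $\Omega_n$ for large $n$.
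By induction on $j$, the index chosen for $W_j$ is therefore eventually
the one that Steps 2 and 3 would choose with $\Omega$ in place of
$\Omega_n$. Hence, for each $j$, the outputs eventually stay in one
ball of radius $2^{-j}$. They converge strongly, and the limit lies in
every $\Omega_n$.

The implication (ii)$\Rightarrow$(iii) is clear. Suppose that (iii)
holds and (i) fails.

\emph{A kernel in the graph.} Call a subset of $\Gamma$ small if
countably many weakly compact subsets of $\Gamma$ cover it. Let $Z$ be
the set of points of $\Gamma$ with no small norm neighbourhood in
$\Gamma$. By separability $\Gamma\setminus Z$ is small, so
$Z\ne\emptyset$. For every closed ball $U$ centred at a point of $Z$,
\begin{equation}\label{e10}
\text{the weak closure of $Z\cap U$ is not contained in $\Gamma$},
\end{equation}
since otherwise $\Gamma\cap U$ would be small.

\emph{The problems.} Since (i) fails, $J$ is not linear. Take $p,p'$
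from Lemma \ref{L7}. Use codes in $E\oplus_2E$, and let $Q$ be the
countable set of the method in (iii). A vector lies in $t[p,p']$ for at
most one $t>0$, and the same is true of $t[Jp,Jp']$. After rescaling
$p$ and $p'$ together, we may thus assume that no first coordinate of a
point of $Q$ lies in $[p,p']$ or in $J^{-1}[Jp,Jp']$. For $z=(a,b)$ and
$z'=(a',b')$ in $E\times E^*$ put
\[
A(z,z')=[(p,a),(p',a')],\qquad B(z,z')=[(Jp,b),(Jp',b')].
\]
These segments miss $Q$ and $JQ$, respectively. By Lemma \ref{L7}, the
only possible solutions are $(p,a)$ and $(p',a')$. The first is a
solution exactly when $z\in\Gamma$, and the second exactly when
$z'\in\Gamma$. For a finite code $\omega$ there are weakly open sets
$V(\omega)$ and $V'(\omega)$ such that $\omega$ fits these segments
exactly when $z\in V(\omega)$ and $z'\in V'(\omega)$. They are given by
the strict inequalities at the two endpoints. Let $g$ be a functional
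depending only on the first coordinate, with values $0$ at $p$ and $1$
at $p'$.

\emph{The alternation.} Start with the empty code $\omega_0$, with
$l_0=0$ and with any $z,z'\in Z$. At stage $r$ we have a code
$\omega_{r-1}$ with indices at most $l_{r-1}$, and points
\[
z\in Z\cap V(\omega_{r-1}),\qquad z'\in Z\cap V'(\omega_{r-1}).
\]
Let $r$ be odd. Take a closed ball $U\subseteq V(\omega_{r-1})$ about
$z$ of radius at most $2^{-r}$. By \eqref{e10}, the weak closure of
$Z\cap U$ contains a point $v\in U\setminus\Gamma$. Complete
$\omega_{r-1}$ above $l_{r-1}$ for $A(v,z')$ and $B(v,z')$. The
resulting problem has the single solution $(p',a')$. So some output
with $n_r\ge r$ has $\ip{x_{n_r}}{g}>\frac23$.

Choose $l_r>l_{r-1}$ by Lemma \ref{L4}(ii), and let $\omega_r$ be the
restriction of the completed code to $\{1,\dots,l_r\}$. Then
$v\in V(\omega_r)$ and $z'\in V'(\omega_r)$. As $V(\omega_r)$ is weakly
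open, we can replace $z$ by a point of $Z\cap U\cap V(\omega_r)$. For
even $r$, exchange the roles of $z$ and $z'$, obtaining
$\ip{x_{n_r}}{g}<\frac13$.

The successive points $z$ converge in norm to some $(a,Ja)\in\Gamma$.
For the union $\omega$ of the codes $\omega_r$ we have
$(p,a)\in\Omega(A_\omega,B_\omega)$, so $\omega$ defines a fixed point
problem. By Lemma \ref{L4}(ii), its output in round $n_r$ is the one
found at stage $r$. These outputs do not converge weakly, a
contradiction.
\end{proof}

A \emph{weakly null tree} is a family of unit vectors indexed by the
nonempty finite sequences of natural numbers, in which the immediate
successors of each sequence, including the empty one, are weakly null.
Odell and Schlumprecht \cite{OS} proved the following. If every weakly
null tree in a separable reflexive space has a branch equivalent to the
basis of $\ell_2$, with a uniform constant, then the space embeds
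isomorphically in an $\ell_2$-sum of finite-dimensional spaces.

\begin{cor}\label{C1}
Under the conditions of Theorem \ref{T3}, $E$ embeds isomorphically in
an $\ell_2$-sum of finite-dimensional spaces. In particular, $E$
contains no isomorphic copy of $\ell_p$ for $p\ne2$.
\end{cor}
\begin{proof}
By Baire's theorem, $J$ is weakly continuous on some ball
$B(x_0,2\rho)$. Let $(u_n)$ be a weakly null sequence of unit vectors.
For $x\in B(x_0,\rho)$ and $|t|\le\rho$ put
\[
D(x,t)=\lim_{\mathcal U}\big(\|x+tu_n\|^2-\|x\|^2\big).
\]
Integration of $J$ along segments, as in \eqref{e9}, shows that $D$
does not depend on $x$. By homogeneity,
$D(\theta x_0,\theta t)=\theta^2D(x_0,t)$ for $\theta$ near $1$. So
$D(x,t)/t^2$ is constant on each of $(0,\rho]$ and $[-\rho,0)$.

Write $h(s)=\phi(x_0+s,x_0)$. Then $\delta=\inf_{\|s\|\ge\rho}h(s)$ is
positive by Lemma \ref{L1}, and
$D(x_0,\pm\rho)=\lim_{\mathcal U}h(\pm\rho u_n)$. Hence
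$\kappa t^2\le D(x,t)\le Kt^2$, with constants $0<\kappa\le K$
independent of $(u_n)$.

Fix $0<\sigma\le\rho$ with $2K\sigma^2<\delta$, and put
$\varepsilon=\kappa\sigma^2/2$. The limit defining $D$ is uniform on
compact sets. So in any weakly null tree we can choose a branch $(e_k)$
such that
\[
\kappa t^2-2^{-k}\varepsilon\le h(s+te_k)-h(s)\le Kt^2+2^{-k}\varepsilon
\]
for $s\in\spn\{e_1,\dots,e_{k-1}\}$, $\|s\|\le\rho$ and $|t|\le\rho$.
Let $\sum_{k\le n}t_k^2=\sigma^2$. By induction, every partial sum of
$s=\sum_{k\le n}t_ke_k$ has $h<\delta$, and thus norm less than $\rho$.
Also $h(s)\ge\varepsilon$, which bounds $\|s\|$ away from zero. So
$(e_k)$ is equivalent to the basis of $\ell_2$ with a uniform constant,
and \cite{OS} applies. Likewise every normalized weakly null sequence
has such a subsequence, which excludes $\ell_p$ for $p\neq2$.
\end{proof}

\section{Examples}
We first treat the classical spaces. Here no product is needed, and
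even complete knowledge of the data does not help a Borel algorithm.
Let $\mathrm{Tr}$ be the compact space of nonempty trees
$\tau\subseteq\mathbb N^{<\mathbb N}$. The trees with an infinite
branch do not form a Borel set \cite[Section 27.A]{Kec}. We encode them
by attainment of the norm, a known source of non-Borel sets \cite{Kau}.

\begin{thm}\label{T4}
Let $E$ contain $\ell_p$ isometrically, where $1<p<\infty$ and $p\ne2$.
There is a closed half-space $B\subseteq E^*$ for which the following
hold with $T=J^{-1}\Pi_BJ$.
\begin{enumerate}
\item[(i)] There are a bounded closed convex set $C$ and a continuous
map $\tau\mapsto c_\tau$ from $\mathrm{Tr}$ to $E^*$ with this
property. Put $f_\tau(x,y)=\ip{y-x}{c_\tau}$. No sequence of Borel maps
$x_n:\mathrm{Tr}\times[0,1]\to E$ converges weakly to a point of
$E(f_\tau)\cap F(T)$, on a set of second arguments of positive measure,
for every $\tau$ such that this intersection is nonempty.
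\item[(ii)] No method converges weakly to a solution on every fixed
point problem with this $T$.
\end{enumerate}
\end{thm}
\begin{proof}
Index the basis $(e_t)$ of $\ell_p\subseteq E$ by
$t\in\mathbb N^{<\mathbb N}$, and put
\[
C=\Big\{x\in\ell_p:\ x\ge0,\ x(\emptyset)=1,\
2^{1/p}\sum_nx(t^\frown n)\le x(t)\text{ for all }t\Big\}.
\]
For $x\in C$, the numbers $\mu(t)=2^{|t|/p}x(t)$ have sum at most one
on each level. Thus
\[
\|x\|^p=\sum_{k\ge0}2^{-k}\sum_{|t|=k}\mu(t)^p\le2,
\]
with equality exactly when $\mu$ is the indicator of an infinite
branch. The restriction of $Jx$ to $\ell_p$ is the duality mapping of
$\ell_p$ at $x$, so $\ip{e_\emptyset}{Jx}=\|x\|^{2-p}$. Let
\[
B=\big\{\xi\in E^*:\
(2-p)\big(\ip{e_\emptyset}{\xi}-2^{(2-p)/p}\big)\ge0\big\}.
\]
For $x\in C$ we have $Jx\in B$ exactly when $\|x\|^p=2$. Let $A_\tau$
be the set of points of $C$ supported in $\tau$. Then
$\Omega(A_\tau,B)\ne\emptyset$ exactly when $\tau$ has an infinite
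branch.

Extend the coordinate functionals to norm-one elements $e_t^*\in E^*$.
Fix summable weights $\varepsilon_t>0$ and put
$c_\tau=\sum_{t\notin\tau}\varepsilon_te_t^*$. This functional is
nonnegative on $C$ and vanishes there exactly on $A_\tau$, which
contains $e_\emptyset$. So $E(f_\tau)=A_\tau$, and $f_\tau$ satisfies
(A1)--(A5).

Suppose that maps as in (i) exist. Weak convergence in $E$ is tested by
boundedness and by countably many functionals. So the set on which
$(x_n)$ converges weakly is Borel, and the limit is a Borel map on it.
The relation $x\in\Omega(A_\tau,B)$ is closed. Hence the set of pairs
$(\tau,\theta)$ at which $(x_n)$ converges weakly to a solution is
Borel. The measure of its section is a Borel function of $\tau$, and it
is positive exactly for trees with an infinite branch. This
contradiction proves (i).

For (ii), let $S_\tau$ be the mapping of Lemma \ref{L3} with
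$N=N(A_\tau)$. By weak compactness of $C$, each set
$\{\tau:j\notin N(A_\tau)\}$ is closed. Lemma \ref{L3}(ii) then shows
that $\tau\mapsto S_\tau q$ is Borel and countably valued for every
$q$. By induction on the round, the outputs of any method on
$(S_\tau,T)$ are Borel functions of $\tau$. Since $F(S_\tau)=A_\tau$,
part (i) applies.
\end{proof}

The theorem covers $\ell_p$, $L^p[0,1]$ and the Sobolev spaces
$W^{k,p}$ with their usual norms, for $1<p<\infty$, $p\ne2$. The
remaining examples show that the conditions in Theorems \ref{T2},
\ref{T1} and \ref{T3} are successively strictly weaker.

\begin{exa}
Let $(p_n)$ lie in a compact subset of $(1,\infty)$, and let
$E=(\bigoplus_n\ell_{p_n}^n)_{\ell_2}$. This space is uniformly convex
and uniformly smooth. Its duality mapping acts blockwise, so it is
weakly sequentially continuous.

The expression in \eqref{AP} is a sum over the blocks. If $p_n\to2$,
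Clarkson's inequalities make the tail of this sum uniformly small on
bounded sets, and \eqref{AP} holds. Otherwise the first two unit
vectors of the $n$th block give the value $2^{1+2/p_n}-4$, and
\eqref{AP} fails.

Thus for $p_n=3$, Algorithm 1 finds every unique nearest solution, but
no method has a uniform rate. For $p_n=2+(\log(n+1))^{-1/2}$ it has a
uniform rate. In that case $n^{1/2-1/p_n}\to\infty$, so $E$ is not
isomorphic to a Hilbert space.
\end{exa}

\begin{exa}
On $\ell_2$, with its usual norm $|\cdot|$, put
$\chi(x)=\sum_n(|x(n)|-1)_+^2$. Let $\gamma$ be the gauge of
$\{\chi\le1\}$, and let $\|x\|^2=|x|^2+\gamma(x)^2$. This is an
equivalent uniformly convex norm. For $x\ne0$ and $y=x/\gamma(x)$,
\[
Jx=x+\gamma(x)\frac{\nabla\chi(y)}{\ip{y}{\nabla\chi(y)}} .
\]
Here $\nabla\chi$ is Lipschitz, $|\nabla\chi(y)|=2$, and the
denominator is at least $2$. So $J$ is uniformly continuous on bounded
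sets, and the norm is uniformly smooth.

On a small ball about any $x\ne0$, the function $\gamma$ depends on
finitely many coordinates. Countably many such balls and $\{0\}$ cover
the space, so $J$ is piecewise weakly continuous. On the other hand,
\[
J(e_1+3e_k)=e_1+\tfrac{15}4e_k\rightharpoonup e_1\ne\tfrac54e_1=Je_1 .
\]
In this space Algorithm 2 always converges strongly to a solution. Yet
for some $u$, no method finds the nearest solution in all problems in
which it is unique.
\end{exa}

\end{document}
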